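# Widened subdifferentials and Fréchet differentiability in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ginchev's weakened subdifferential $\partial^w f(x)$ follows Clarke's calculus and, in finite dimensions, is a singleton exactly at the points of Fréchet differentiability. This equivalence fails in every infinite-dimensional Banach space. For each $\theta>0$ we define a subdifferential $\partial^\theta f(x)\subset X^*$ which equals $\partial^w f(x)$ in finite dimensions. We prove that, in any Banach space $X$ and for any $f$ finite near $x$, it is a singleton if and only if $f$ is Fréchet differentiable at $x$. For functions whose weakened derivatives are bounded above on the unit ball, it obeys the sum, mean value, maximum, product and quotient rules, and the chain rule with an outer function on $\mathbb R^n$. It need not lie in the Clarke subdifferential, and it does not obey the chain rule for all inner linear maps. In infinite dimensions both losses are unavoidable for a nonempty-valued subdifferential with this singleton property and the sum rule. We also show that, under the same boundedness condition and without any Lipschitz assumption, a singleton $\partial^w f(x)$ implies Hadamard differentiability. Ginchev's question on the converse for Lipschitz functions is answered negatively in every infinite-dimensional Banach space.

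**Key words:** generalized subdifferentials, Fréchet differentiability, subspaces of finite codimension.

**Mathematics Subject Classification:** 49J52, 46G05.

## 1 Introduction

Throughout, $X\ne\{0\}$ is a real Banach space, and $B$, $B_*$ are the closed unit balls of $X$ and $X^*$. A function $f:X\to\mathbb R\cup\{+\infty\}$ is always examined at a point $x\in\operatorname{int}\operatorname{dom}f$, and algebraic operations on functions are performed near that point. Continuity is not assumed. For $u,v\in X$ and small $t>0$ we put
$$f_t(u)=\frac{f(x+tu)-f(x)}{t},\qquad q_tf(u,v)=f_t(u+v)-f_t(u).$$
Ginchev [4] introduced the weakened derivative and the weakened subdifferential
$$f^w(x,v)=\sup_{k>0}\ \limsup_{t\downarrow0}\ \sup_{u\in kB}q_tf(u,v),$$
$$\partial^wf(x)=\{\zeta\in X^*\mid \langle\zeta,v\rangle\le f^w(x,v)\text{ for all }v\in X\}.$$
For Lipschitz $f$ they are dominated by Clarke's derivative $f^\circ(x,v)$ and subdifferential $\partial^\circ f(x)$, see [3]. Ginchev's aim was to keep Clarke's calculus while making single-valuedness equivalent to the existence of the Fréchet differential $D_Ff(x)$. He reached it in finite dimensions.

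**Theorem 1 (Ginchev [4, Theorems 4 and 5]).** *Let $\dim X<\infty$ and $\zeta\in X^*$. Then $\partial^wf(x)=\{\zeta\}$ if and only if $f$ is Fréchet differentiable at $x$ with $D_Ff(x)=\zeta$.*

The combined statement [4, Theorem 6] also mentions a Lipschitz condition, which has to be omitted in view of [4, Example 2]. A counterexample to Theorem 1 in $\ell^1$ is given in [4]. A construction going back to Borwein and Fabian [1] gives one in every infinite-dimensional space.

**Example 1.** *Let $\dim X=\infty$. By the Josefson–Nissenzweig theorem [6, 12] there is a weak\* null sequence of unit vectors $\xi_n\in X^*$. The function*
$$\varphi(y)=\sup_n\big(|\langle\xi_n,y\rangle|-1/n\big)^+$$
*is convex and Lipschitz with constant $1$, and $\partial^w\varphi(0)=\partial^\circ\varphi(0)=\{0\}$. It is not Fréchet differentiable at $0$.*

Indeed, the first $m$ terms vanish on $m^{-1}B$, so
$$|\varphi(y)-\varphi(z)|\le\sup_{n>m}|\langle\xi_n,y-z\rangle|,\qquad y,z\in m^{-1}B.\tag{1}$$
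Hence $\varphi^w(0,\cdot)=\varphi^\circ(0,\cdot)=0$. On the other hand, vectors of norm $n^{-1/2}$ that almost norm $\xi_n$ show that $\limsup_{y\to0}\varphi(y)/\|y\|=1$.

The purpose of this paper is to reach Ginchev's aim in all Banach spaces. We let the direction $v$ vary in a ball of radius $\theta\|v\|$ inside a subspace of finite codimension, and take the infimum over these subspaces. The resulting *widened subdifferential* $\partial^\theta f(x)$ equals $\partial^wf(x)$ in finite dimensions. For every $\theta>0$ it satisfies Theorem 1 with no restriction on the dimension, and in a quantitative form (Theorem 2). Its calculus holds under the standing hypothesis of [4], namely $\sup_{v\in B}f^w(x,v)<\infty$. Theorem 4 shows that certain further properties of $\partial^\circ$ cannot be kept. For $\partial^w$ itself, Theorem 3 replaces the Lipschitz assumption of [4, Theorem 3] by the same standing hypothesis, and Example 3 answers the open question of [4].

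The closest other work is the following. The Michel–Penot subdifferential [10, 11] has a good calculus on Banach spaces, but for Lipschitz functions its single-valuedness means Gâteaux differentiability. Uniformity of $q_tf(u,v)$ in bounded $u$ appears in the regular points of Lindenstrauss and Preiss [8, Definition 3.1]. In their terms, $f^w(x,\cdot)$ belongs to $X^*$ exactly when $x$ is a regular point of Gâteaux differentiability. The idea of treating a finite-dimensional part and a subspace of finite codimension separately comes from the study of Fréchet differentiability by Johnson, Lindenstrauss, Preiss and Schechtman [5]. Zajíček [13] proved that, for Lipschitz maps between separable spaces, Gâteaux differentiability and Fréchet differentiability along such a subspace give Fréchet differentiability outside a $\sigma$-upper porous set. Here the splitting is built into a subdifferential, and the criterion holds at every point.

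## 2 The widened derivative

For a nonempty bounded set $V\subset X$ put
$$f^w(x,V)=\sup_{k>0}\ \limsup_{t\downarrow0}\ \sup_{u\in kB,\ v\in V}q_tf(u,v)\in[-\infty,+\infty].$$
Let $\mathcal Y$ be the family of closed subspaces of $X$ of finite codimension, and write $B_Y=B\cap Y$. For $\theta\ge0$ the *widened derivative* is
$$f^\theta(x,v)=\inf_{Y\in\mathcal Y}f^w\big(x,\ v+\theta\|v\|B_Y\big).$$
It equals $f^w(x,v)$ if $\theta=0$. It does so also if $\dim X<\infty$, because then $\{0\}\in\mathcal Y$. We shall need the two quantities
$$L(f,x)=\sup_{v\in B}f^w(x,v),\qquad \ell(f,x)=f^w(x,B).$$
Clearly $0\le L(f,x)\le\ell(f,x)$. The first is denoted by $L^*f^w(x)$ in [4].

We call $f$ and $g$ *tangent* at $x$ if $f(x)=g(x)$ and $f(y)-g(y)=o(\|y-x\|)$ as $y\to x$. On the right-hand side of an inequality, $\infty-\infty$ is read as $+\infty$.

**Lemma 1.** *Let $V,W$ be nonempty bounded sets and $\lambda>0$.*

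*a) $f^w(x,V)$ increases with $V$. Moreover, $f^w(x,\lambda V)=(\lambda f)^w(x,V)=\lambda f^w(x,V)$ and $f^w(x,-V)=(-f)^w(x,V)$.*

*b) $f^w(x,V+W)\le f^w(x,V)+f^w(x,W)$ and $(f+g)^w(x,V)\le f^w(x,V)+g^w(x,V)$.*

*c) If $D_Fr(x)=\zeta$, then $q_tr(u,v)\to\langle\zeta,v\rangle$ uniformly for bounded $u,v$. In particular, functions tangent at $x$ have the same values $f^w(x,V)$.*

*d) Let $f^w(x,v_i)\le c<\infty$ for $i=1,\dots,m$, and let $0<\eta\le1/m$. Then $f^w(x,P)\le c$ for*
$$P=\Big\{\sum_i\lambda_iv_i\ \Big|\ \lambda_i\ge\eta,\ \sum_i\lambda_i=1\Big\}.$$

*Proof.* Assertions a) and b) follow from the linearity of $q_tf$ in $f$ and the identities
$$\begin{aligned}q_tf(u,v+w)&=q_tf(u,v)+q_tf(u+v,w),\\ q_tf(u,-v)&=-q_tf(u-v,v),\\ q_tf(u,\lambda v)&=\lambda\, q_{\lambda t}f(u/\lambda,v).\end{aligned}\tag{2}$$
The changes in the first argument are absorbed by the supremum over $k$. Assertion c) holds because $r_t\to\zeta$ uniformly on bounded sets.

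d) Let $u\in kB$ and $u_i=u+\sum_{j<i}\lambda_jv_j$. By (2),
$$q_tf\Big(u,\sum_i\lambda_iv_i\Big)=\sum_i\lambda_i\,q_{\lambda_it}f(u_i/\lambda_i,v_i).$$
Here $\lambda_it\le t$ and $\|u_i/\lambda_i\|\le(k+\max_j\|v_j\|)/\eta$. So for each $\varepsilon>0$ the sum is at most $c+\varepsilon$ for small $t$, uniformly in $u$ and $(\lambda_i)$. □

**Proposition 1.** *Let $\theta\ge0$.*

*a) The function $f^\theta(x,\cdot)$ is positively homogeneous and subadditive, and vanishes at $0$.*

*b) $(-f)^\theta(x,v)=f^\theta(x,-v)$, $(\lambda f)^\theta=\lambda f^\theta$ for $\lambda>0$, and $(f+g)^\theta\le f^\theta+g^\theta$.*

*c) If $D_Fr(x)=\zeta$, then $(f+r)^\theta(x,v)=f^\theta(x,v)+\langle\zeta,v\rangle$.*

*d) $\limsup_{t\downarrow0}f_t(v)\le f^w(x,v)\le f^\theta(x,v)$. If $\ell=\ell(f,x)<\infty$, then*
$$f^\theta(x,v)\le f^w(x,v)+\theta\ell\|v\|\le(1+\theta)\ell\|v\|.$$

*Proof.* The family $\mathcal Y$ is closed under finite intersections. For $Y=Y_1\cap Y_2$ we have
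$$v_1+v_2+\theta\|v_1+v_2\|B_Y\subset\big(v_1+\theta\|v_1\|B_{Y_1}\big)+\big(v_2+\theta\|v_2\|B_{Y_2}\big).$$
Thus a) and b) follow from Lemma 1 a), b) and the symmetry of $B_Y$. In c), restrict the infimum to $Y\subset\ker\zeta$ and apply Lemma 1 c). The lower bounds in d) are immediate. For the upper bounds take $Y=X$ and use Lemma 1 a), b). □

The next proposition identifies $\ell(f,x)$. Maps tangent to Lipschitz maps were studied by Burroni and Penon [2]. The function $g$ in the proof is a variant of McShane's extension [9].

**Proposition 2.** *We have $\ell(f,x)<\infty$ if and only if $f$ is tangent at $x$ to a Lipschitz function $g:X\to\mathbb R$. In that case $\ell(f,x)$ is the least Lipschitz constant of such a function. In particular, $D_Ff(x)=\zeta$ if and only if $\ell(f-\zeta,x)=0$.*

*Proof.* If such a $g$ has constant $K$, then $\ell(f,x)=\ell(g,x)\le K$. Conversely, let $\ell=\ell(f,x)<\infty$, and assume $x=0$, $f(0)=0$. Put
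$$\omega(t)=\sup\{f_t(u')-f_t(u)-\ell\|u'-u\|\mid u,u'\in B\}\ge0.$$
Given $\eta\in(0,1)$ and $u,u'\in B$, let $s=\max\{\eta,\|u'-u\|\}\in[\eta,2]$. For small $t$, uniformly in $u,u'$,
$$f_t(u')-f_t(u)=s\,q_{st}f\Big(\frac us,\frac{u'-u}{s}\Big)\le s(\ell+\eta)\le\ell\|u'-u\|+(\ell+2)\eta.$$
Hence $\omega(t)\to0$.

Choose $\delta>0$ such that $f$ is finite on $\delta B$ and $\omega$ is finite on $(0,\delta]$. Put $e(y)=\|y\|\,\omega(\|y\|)$ and $e(0)=0$. Taking $t=\max\{\|y\|,\|z\|\}$ gives
$$f(y)-f(z)\le\ell\|y-z\|+e(y)+e(z),\qquad y,z\in\delta B.$$
Therefore the function
$$g(y)=\inf_{z\in\delta B}\big(f(z)+e(z)+\ell\|y-z\|\big)$$
satisfies $|g-f|\le e$ on $\delta B$. It is thus finite, Lipschitz with constant $\ell$, and tangent to $f$ at $0$. The last assertion is the case of constant $g$. □

Recall that $f$ is *calm* at $x$ if $|f(y)-f(x)|\le K\|y-x\|$ for some $K$ and all $y$ near $x$. We conclude the section with a uniform boundedness principle which needs no measurability of $f$.

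**Proposition 3.** *If $L(f,x)<\infty$, then $f$ is calm at $x$.*

*Proof.* Assume $x=0$, $f(0)=0$, and put $C=L(f,x)+1$. For all $n$ so large that $f$ is finite on $(4/n)B$, let
$$A_n=\{v\in B\mid |q_tf(u,v)|\le C\text{ for all }u\in2B,\ 0<t<1/n\}.$$
Since $f^w(x,\pm v)<C$ for $v\in B$, identities (2) show that these sets cover $B$. By Baire's theorem the closure of some $A_n$ contains a ball of radius $r\in(0,1]$. So the closure of $D=A_n-A_n$ contains $rB$. For $d=a_1-a_2$ with $a_1,a_2\in A_n$, we have
$$|q_tf(u,d)|=|q_tf(u-a_2,a_1)-q_tf(u-a_2,a_2)|\le2C,\qquad u\in B,\ 0<t<1/n.\tag{3}$$

Fix $v\in rB$ and $0<t<1/n$. Choose an integer $N$ so large that $s=t/N$ satisfies $|q_sf(u,v)|\le C$ for all $u\in B$. Then choose $d\in D$ such that $e=v-d$ has norm at most $1/N$. We have $f_t(v)=q_tf(e,d)+f_t(e)$ and
$$f_t(e)=\frac1N\sum_{j=0}^{N-1}q_sf(je,e)=\frac1N\sum_{j=0}^{N-1}\Big(q_sf(je,v)-q_sf((j+1)e,d)\Big).$$
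All the points $je$, $0\le j\le N$, lie in $B$. By (3), $|f_t(v)|\le2C+3C$. Thus $|f(y)|\le5C\|y\|/r$ for $\|y\|<r/n$. □

## 3 The widened subdifferential

For $\theta\ge0$ we define
$$\partial^\theta f(x)=\{\zeta\in X^*\mid\langle\zeta,v\rangle\le f^\theta(x,v)\text{ for all }v\in X\}.$$
Its study rests on the following estimate. For $\theta>0$, a bound for $f^\theta$ in a single direction turns bounds for $f^w$ in individual directions into a bound that is uniform over the ball.

**Lemma 2.** *Let $\theta>0$ and $M,N\in[0,\infty)$. Suppose that $D=\{v\mid f^w(x,v)\le M\|v\|\}$ is dense in $X$, and that $f^\theta(x,v_0)\le N\|v_0\|$ for some $v_0\ne0$. Then*
$$\ell(f,x)\le M+\frac{2(M+N)}{\theta}.$$

*Proof.* Fix $R>1$ and $\varepsilon>0$, and rescale $v_0$ so that $\theta\|v_0\|=1+R$. Choose $Y\in\mathcal Y$ with
$$f^w\big(x,\ v_0+(1+R)B_Y\big)\le N\|v_0\|+\varepsilon.\tag{4}$$
Let $\pi:X\to E=X/Y$ be the quotient map, and let $B_E$ be the closed unit ball of the finite-dimensional space $E$. Fix $R'\in(1,R)$.

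The set $(D+v_0)\cap RB$ is dense in $RB$, so its image is dense in $RB_E$. Choose points $z_1,\dots,z_m$ in this set whose images form an $(R-R')$-net of $RB_E$. Every norm-one functional on $E$ is at least $R'$ at one of the points $\pi z_i$. By separation,
$$R'B_E\subset\operatorname{conv}\{\pi z_1,\dots,\pi z_m\}.$$
Put $b=\frac1m\sum_iz_i$, and choose $s\in(0,1)$ with $(1+sR)/(1-s)\le R'$. For $h\in B$ the vector $\pi(h-sb)/(1-s)$ lies in $R'B_E$. Consequently
$$h=\sum_i\lambda_iz_i+w,\qquad \lambda_i\ge s/m,\quad\sum_i\lambda_i=1,\quad w\in Y,$$
and necessarily $\|w\|\le1+R$.

Put $v_i=z_i-v_0\in D$, and let $P$ be the set from Lemma 1 d) with $\eta=s/m$. We have shown that
$$B\subset P+\big(v_0+(1+R)B_Y\big).$$
Since $f^w(x,v_i)\le M(\|v_0\|+R)$, Lemma 1 and (4) give
$$\ell(f,x)\le M(\|v_0\|+R)+N\|v_0\|+\varepsilon=MR+\frac{(M+N)(1+R)}{\theta}+\varepsilon.$$
Let $\varepsilon\downarrow0$ and $R\downarrow1$. □

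**Proposition 4.** *Let $\theta\ge0$ and $\ell=\ell(f,x)$.*

*a) The set $\partial^\theta f(x)$ is convex, weak\* closed, and contains $\partial^wf(x)$. The two sets coincide if $\dim X<\infty$. If $r$ is Fréchet differentiable at $x$, then $\partial^\theta(f+r)(x)=\partial^\theta f(x)+D_Fr(x)$.*

*b) If $\ell<\infty$, then $\partial^\theta f(x)$ is nonempty and weak\* compact, and*
$$\partial^\theta f(x)\subset\partial^wf(x)+\theta\ell B_*\subset(1+\theta)\ell B_*.\tag{5}$$

*c) If $\theta>0$ and $L(f,x)<\infty=\ell$, then $f^\theta(x,v)=+\infty$ for all $v\ne0$, and $\partial^\theta f(x)=X^*$.*

*d) If $L(f,x)<\infty$, then $\partial^\theta f(x)$ is either nonempty and weak\* compact, or equal to $X^*$. In both cases its support function is $f^\theta(x,\cdot)$.*

*Proof.* Assertion a) follows from the definitions and Proposition 1.

Suppose that $f^\theta(x,v)\le K\|v\|$ for all $v$, with $K<\infty$. Subadditivity gives $f^\theta(x,v)\ge-K\|v\|$. By the Hahn–Banach and Alaoglu theorems, $f^\theta(x,\cdot)$ is then the support function of the nonempty weak\* compact set $\partial^\theta f(x)\subset KB_*$. This observation and Proposition 1 d) prove b). The same observation proves d) when $\theta=0$ or $\ell<\infty$.

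If $L(f,x)<\infty$, $\theta>0$, and $f^\theta(x,v_0)<\infty$ for some $v_0\ne0$, then Lemma 2 applies with $M=L(f,x)$ and gives $\ell<\infty$. This proves c) and the remaining case of d). □

## 4 Differentiability

We come to the main result. It assumes nothing about $f$ except finiteness near $x$.

**Theorem 2.** *Let $X$ be any Banach space, $\theta>0$, $x\in\operatorname{int}\operatorname{dom}f$ and $\zeta\in X^*$. The following are equivalent:*

*a) $f$ is Fréchet differentiable at $x$ and $D_Ff(x)=\zeta$;*

*b) $\partial^\theta f(x)=\{\zeta\}$.*

*More precisely, let $\rho=\sup\{\|\xi-\zeta\|\mid\xi\in\partial^\theta f(x)\}$, with $\rho=+\infty$ if $\partial^\theta f(x)$ is empty. Then*
$$\frac{\rho}{1+\theta}\le\ell(f-\zeta,x)\le\Big(1+\frac4\theta\Big)\rho.\tag{6}$$

*Proof.* By Proposition 4 a) we may assume $\zeta=0$. The left inequality in (6) follows from Proposition 4 b).

For the right one let $\rho<\infty$, and put $\sigma=f^\theta(x,\cdot)$. The sublinear function $\sigma$ has a continuous linear minorant, and its conjugate is the indicator function of $\partial^\theta f(x)$. By the Fenchel–Moreau theorem, the lower semicontinuous hull of $\sigma$ is the support function of $\partial^\theta f(x)$. Hence for every $v$ there are $v_n\to v$ with $\limsup_n\sigma(v_n)\le\rho\|v\|$.

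It follows that, for each $M>\rho$, the set $\{v\mid\sigma(v)\le M\|v\|\}$ is dense in $X$. It contains a nonzero vector, and $f^w(x,\cdot)\le\sigma$. Lemma 2 with $N=M$ gives $\ell(f,x)\le(1+4/\theta)M$. Letting $M\downarrow\rho$ proves (6).

Finally, b) means $\rho=0$, and by Proposition 2, a) means $\ell(f-\zeta,x)=0$. □

Combining (6) with Proposition 2 gives the following.

**Corollary 1.** *Let $\theta>0$. The set $\partial^\theta f(x)$ is nonempty and bounded if and only if $f$ is tangent at $x$ to a Lipschitz function. Every $\zeta\in\partial^\theta f(x)$ satisfies*
$$\limsup_{y\to x}\frac{|f(y)-f(x)-\langle\zeta,y-x\rangle|}{\|y-x\|}\le\Big(1+\frac4\theta\Big)\operatorname{diam}\partial^\theta f(x).$$

**Remark 1.** For the function of Example 1 we have $\ell(\varphi,0)=1$, and (5) gives $\partial^\theta\varphi(0)\subset\theta B_*$. So in infinite dimensions the factor $1+4/\theta$ in (6) cannot be replaced by a number smaller than $1/\theta$.

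We now turn to $\theta=0$. Recall that $\zeta$ is the Hadamard differential of $f$ at $x$ if $f_t\to\zeta$ uniformly on compact sets. Equivalently, $f_{t_n}(v_n)\to\langle\zeta,v\rangle$ whenever $t_n\downarrow0$ and $v_n\to v$. The next theorem is proved in [4, Theorem 3] for $f$ Lipschitz near $x$.

**Theorem 3.** *If $L(f,x)<\infty$ and $\partial^wf(x)=\{\zeta\}$, then $\zeta$ is the Hadamard differential of $f$ at $x$.*

*Proof.* We may assume $\zeta=0$. By Proposition 4 d), $f^w(x,\cdot)=0$. Applying this to $\pm v$ and using (2), we get $q_tf(u,v)\to0$ uniformly in $u\in B$, for each $v$. If $t_n\downarrow0$ and $v_n\to v$, then
$$f_{t_n}(v_n)=q_{t_n}f(v_n-v,v)+f_{t_n}(v_n-v).$$
The first term tends to $0$. The second is $O(\|v_n-v\|)$ by Proposition 3. □

In contrast to Theorem 2, the boundedness hypothesis is needed here. It must also be added to [4, Theorem 2], which deduces Gâteaux differentiability from single-valuedness alone.

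**Example 2.** *On $X=\ell^2$ the function*
$$f(y)=\sup_n\ \min\{2^{-n},\ (4^n|y_n|-1)^+\}$$
*is uniformly continuous and $\partial^wf(0)=\{0\}$, but $f$ is not Gâteaux differentiable at $0$.*

The function is a uniform limit of Lipschitz functions, and its $n$-th term vanishes on $4^{-n}B$. For finitely supported $v$ we therefore have $f(y+tv)=f(y)$ when $y$ and $t$ are small. So $f^w(0,\cdot)$ vanishes on a dense subspace. It is nonnegative because $f\ge f(0)=0$, and thus $\partial^wf(0)=\{0\}$. A Gâteaux differential would have to be $0$. However, $f(tv)\ge t$ for $v=(2^{1-n})_n$ and $t=2^{-j}$, $j\ge1$.

It is asked in [4] whether $\partial^wf(x)$ is a singleton for every $f$ that is Lipschitz near $x$ and Hadamard differentiable at $x$. In finite dimensions this follows from Theorem 1. In all other Banach spaces the answer is negative. The example is of the kind associated with porous sets, compare [8].

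**Example 3.** *Let $\dim X=\infty$. By Riesz's lemma choose unit vectors $e_n$ with $\operatorname{dist}(e_n,\operatorname{span}\{e_1,\dots,e_{n-1}\})\ge1/2$, and put $t_n=4^{-n}$. The function*
$$f(y)=\sup_n\big(t_n/8-\|y-t_ne_n\|\big)^+$$
*is Lipschitz with constant $1$ and has Hadamard differential $0$ at the origin, while $\partial^wf(0)=B_*$.*

The function vanishes outside the disjoint balls $t_n(e_n+\frac18B)$. Suppose that a line through $0$ meets the balls with indices $m<n$. Then $e_n+b=\lambda(e_m+a)$ with $\|a\|,\|b\|\le1/8$. This gives $|\lambda|\le9/7$ and $\|e_n-\lambda e_m\|\le2/7$, a contradiction. Hence $f$ vanishes near $0$ on each line through $0$. Being Lipschitz, it has Hadamard differential $0$. Finally, $q_{t_n}f(e_n-v,v)=\|v\|$ for $\|v\|\le1/8$, so $f^w(0,v)=\|v\|$ for all $v$.

## 5 The regularity condition

As in [3, 4], some calculus rules become equalities under a regularity assumption. For $\theta\ge0$ we call $f$ *$\theta$-regular* at $x$ if $L(f,x)<\infty$ and, for every $v$, the limit $f'(x,v)=\lim_{t\downarrow0}f_t(v)$ exists, is finite, and equals $f^\theta(x,v)$. For $\theta=0$, and in finite dimensions, this is the $w$-regularity of [4].

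**Proposition 5.** *a) If $\theta>0$, then $f$ is Fréchet differentiable at $x$ if and only if it is Gâteaux differentiable and $\theta$-regular at $x$.*

*b) For $\theta\ge0$, nonnegative linear combinations of functions $\theta$-regular at $x$ are $\theta$-regular at $x$.*

*Proof.* a) Necessity follows from Proposition 1 c). Conversely, the two conditions make $f^\theta(x,\cdot)$ a continuous linear functional, and Theorem 2 applies.

b) Nonnegative multiples are clear. For sums, Proposition 1 gives
$$(f+g)'\le(f+g)^\theta\le f^\theta+g^\theta=(f+g)',$$
and $L(f+g,x)\le L(f,x)+L(g,x)$. □

## 6 Calculus rules

In this section $\theta\ge0$ is fixed. By Proposition 4 d), the condition $L(f,x)<\infty$ allows us to prove inclusions by comparing support functions.

**Proposition 6 (Scalar Multiples and Local Extrema).** *Let $L(f,x)<\infty$. Then $\partial^\theta(sf)(x)=s\,\partial^\theta f(x)$ for all real $s$. If $x$ is a local extremum of $f$, then $0\in\partial^\theta f(x)$.*

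*Proof.* The first assertion follows from Proposition 1 b) for $s\ne0$, and from nonemptiness for $s=0$. At a local minimum $f^\theta(x,\cdot)\ge0$ by Proposition 1 d). At a local maximum consider $-f$. □

**Proposition 7 (Finite Sums).** *If $L(f_i,x)<\infty$ and $s_i\in\mathbb R$ for $i=1,\dots,n$, then*
$$\partial^\theta\Big(\sum_is_if_i\Big)(x)\subset\sum_is_i\,\partial^\theta f_i(x).$$
*Equality holds if all the $f_i$ but one are Fréchet differentiable at $x$, or if all the $f_i$ are $\theta$-regular at $x$ and all $s_i\ge0$.*

*Proof.* The right-hand side is convex, and is either weak\* compact or $X^*$. Its support function is $\sum_i(s_if_i)^\theta(x,\cdot)$. So Proposition 1 b) gives the inclusion. The equality cases follow from Propositions 4 a) and 5 b). □

The proof of the next rule is Lebourg's argument [7].

**Proposition 8 (Mean Value Theorem).** *Let $x\ne y$, $[x,y]\subset\operatorname{int}\operatorname{dom}f$, and $L(f,u)<\infty$ for all $u\in[x,y]$. Then there is $u\in(x,y)$ with*
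$$f(y)-f(x)\in\langle\partial^\theta f(u),y-x\rangle.$$

*Proof.* Put $d=y-x$ and $c=f(y)-f(x)$. By Proposition 3 the function $s\mapsto f(x+sd)-sc$ is continuous on $[0,1]$. It has equal values at the endpoints, so it has an extremum at some $s\in(0,1)$. Replacing $f$ by $-f$ if necessary, we assume that this is a minimum. For $u=x+sd$, Proposition 1 d) gives $-f^\theta(u,-d)\le c\le f^\theta(u,d)$. Now apply Proposition 4 d). □

The following rule needs no Lipschitz assumption on either function. For $\theta=0$ it contains the inclusions of both chain rules stated in [4].

**Proposition 9 (Chain Rule I).** *Let $h=(h_1,\dots,h_n)$ with $L(h_i,x)<\infty$ for all $i$. Let $g$ be finite near $z=h(x)\in\mathbb R^n$, with $L(g,z)<\infty$. Then $f=g\circ h$ satisfies $L(f,x)<\infty$ and*
$$\partial^\theta f(x)\subset\overline{\operatorname{conv}}\Big\{\sum_i\alpha_i\zeta_i\ \Big|\ \alpha\in\partial^wg(z),\ \zeta_i\in\partial^\theta h_i(x)\Big\},\tag{7}$$
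*where the closure is weak\*. Equality holds in each of the following cases:*

*i) The $h_i$ are $\theta$-regular at $x$, $g$ is $w$-regular at $z$, and $\partial^wg(z)\subset\mathbb R^n_+$. In this case $f$ is $\theta$-regular at $x$.*

*ii) $n=1$ and $g$ is differentiable at $z$.*

*iii) $h$ is Fréchet differentiable at $x$ and $D_Fh(x)$ is surjective.*

*Proof.* By Proposition 3, $h$ is calm at $x$, so $f$ is finite near $x$. On $\mathbb R^n$ the widened and weakened derivatives agree, so Proposition 4 c) gives $\ell(g,z)<\infty$. By Proposition 2, $g$ is tangent at $z$ to a Lipschitz function. Since $h$ is calm, replacing $g$ by that function replaces $f$ by a tangent function. We may therefore assume that $g$ is Lipschitz with constant $K$.

Put $\gamma=g^w(z,\cdot)$, and form the quotients $q_tg$ at $z$. Both $\gamma$ and $q_tg(a,\cdot)$ are Lipschitz with constant $K$. Using a finite net for the variable $b$, we obtain for every $k'>0$
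$$\limsup_{t\downarrow0}\ \sup_{\|a\|,\|b\|\le k'}\big(q_tg(a,b)-\gamma(b)\big)\le0.\tag{8}$$

Fix $v\in X$ and $\varepsilon>0$. Let $Q$ be the product of the closed intervals $I_i=\langle\partial^\theta h_i(x),v\rangle$. The endpoints of $I_i$, possibly infinite, are $-(-h_i)^\theta(x,v)$ and $h_i^\theta(x,v)$. Choose one $Y\in\mathcal Y$ such that $V=v+\theta\|v\|B_Y$ satisfies
$$(\pm h_i)^w(x,V)\le(\pm h_i)^\theta(x,v)+\varepsilon,\qquad i=1,\dots,n.$$
For $u\in kB$ and $v'\in V$ we have
$$q_tf(u,v')=q_tg(a,b),\qquad a=\frac{h(x+tu)-h(x)}{t},\quad b=\big(q_th_i(u,v')\big)_{i=1}^n.$$
For small $t$, uniformly in $u$ and $v'$, the vectors $a,b$ are bounded by calmness, and $\operatorname{dist}(b,Q)\le2\varepsilon\sqrt n$. By (8), $f^w(x,V)\le\sup_Q\gamma+2K\varepsilon\sqrt n$. Hence
$$f^\theta(x,v)\le\sup_{b\in Q}\gamma(b)=\sup\Big\{\sum_i\alpha_i\langle\zeta_i,v\rangle\ \Big|\ \alpha\in\partial^wg(z),\ \zeta_i\in\partial^\theta h_i(x)\Big\}.\tag{9}$$
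This proves (7). Taking $\theta=0$ in (9) gives $L(f,x)<\infty$.

In case i), $f'(x,v)=\gamma(h'(x,v))$. This equals the right-hand side of (9), and it is at most $f^\theta(x,v)$.

In case ii), $f$ is tangent at $x$ to $g(z)+g'(z)(h-z)$, and Proposition 6 applies.

In case iii), let $A=D_Fh(x)$, and let $S$ be a linear right inverse of $A$. Then $q_tf(Sa,v)-q_tg(a,Av)\to0$ uniformly for bounded $a$. So $f^\theta(x,v)\ge\gamma(Av)$, which is the right-hand side of (9). □

**Proposition 10 (Pointwise Maxima).** *Let $L(f_i,x)<\infty$ for $i=1,\dots,n$, let $f=\max_if_i$, and let $I(x)=\{i\mid f_i(x)=f(x)\}$. Then*
$$\partial^\theta f(x)\subset\operatorname{conv}\bigcup_{i\in I(x)}\partial^\theta f_i(x).$$
*If the $f_i$, $i\in I(x)$, are $\theta$-regular at $x$, then so is $f$, and equality holds.*

*Proof.* The $f_i$ are continuous at $x$ by Proposition 3, so we may discard the indices outside $I(x)$. At a point with equal coordinates, $g(b)=\max_ib_i$ is $w$-regular and $\partial^wg$ is the unit simplex. Apply Proposition 9. The convex hull is weak\* closed by Proposition 4 d). □

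**Proposition 11 (Products and Quotients).** *If $L(f_1,x)$ and $L(f_2,x)$ are finite, then*
$$\partial^\theta(f_1f_2)(x)\subset f_2(x)\,\partial^\theta f_1(x)+f_1(x)\,\partial^\theta f_2(x).$$
*If also $f_2(x)\ne0$, then*
$$\partial^\theta(f_1/f_2)(x)\subset\frac{f_2(x)\,\partial^\theta f_1(x)-f_1(x)\,\partial^\theta f_2(x)}{f_2(x)^2}.$$
*When $f_1(x),f_2(x)\ge0$, the first inclusion is an equality if $f_1$ and $f_2$ are $\theta$-regular at $x$, and the second if $f_1$ and $-f_2$ are.*

*Proof.* By Proposition 3 both functions are calm at $x$. So, up to additive constants, $f_1f_2$ and $f_1/f_2$ are tangent at $x$ to the corresponding linear combinations of $f_1$ and $f_2$. Apply Proposition 7. □

For inner maps with values in $X$ the chain rule takes a weaker form.

**Proposition 12 (Chain Rule II).** *Let $Z$ be a Banach space, and let $F:Z\to X$ have Fréchet differential $A$ at $z$. Let $x=F(z)$ and $\ell=\ell(f,x)<\infty$. Then*
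$$\partial^\theta(f\circ F)(z)\subset A^*\partial^wf(x)+\theta\ell\|A\|B_{Z^*}.$$
*If $\|A\|\,\|v\|\le\kappa\|Av\|$ for some $\kappa>0$ and all $v\in Z$, then also $\partial^\theta(f\circ F)(z)\subset A^*\partial^{\kappa\theta}f(x)$.*

*Proof.* By Proposition 2 we may replace $f$ by a tangent Lipschitz function, and then $F$ by its affine approximation. Then $(f\circ F)^w(z,V)\le f^w(x,AV)$ for bounded $V\subset Z$.

Taking $V=v+\theta\|v\|B_Z$ gives $(f\circ F)^\theta(z,v)\le f^w(x,Av)+\theta\ell\|A\|\,\|v\|$. Under the additional hypothesis, take $V=v+\theta\|v\|B_{A^{-1}Y}$ for $Y\in\mathcal Y$. Then $AV\subset Av+\kappa\theta\|Av\|B_Y$, whence $(f\circ F)^\theta(z,v)\le f^{\kappa\theta}(x,Av)$. In both cases the upper bound is the support function of the stated weak\* compact convex set. □

The corrections depending on $\theta$ in (5) and in Proposition 12 cannot be removed by another choice of subdifferential. Part a) of the next theorem is a direct consequence of [1].

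**Theorem 4.** *Let $\dim X=\infty$. Suppose that to each Lipschitz function $f:X\to\mathbb R$ is assigned a nonempty set $\partial f(0)\subset X^*$, and that $\partial f(0)=\{\zeta\}$ if and only if $D_Ff(0)=\zeta$. Then:*

*a) $\partial f(0)\not\subset\partial^\circ f(0)$ for some convex Lipschitz $f$.*

*If moreover $\partial(f+g)(0)\subset\partial f(0)+\partial g(0)$ for all Lipschitz $f,g$, then:*

*b) $\partial(f\circ A)(0)\not\subset A^*\partial f(0)$ for some Lipschitz $f$ and some bounded linear projection $A$;*

*c) when $X=\ell^2$, there is a function $f$, Lipschitz with some constant $K$, such that $\partial f(0)\not\subset KB_*$.*

*Proof.* Take $\varphi$ from Example 1. It is not Fréchet differentiable at $0$, so $\partial\varphi(0)$ contains some $\zeta\ne0$. This proves a).

b) Choose $v$ with $\langle\zeta,v\rangle=1$, and put $Ay=y-\langle\zeta,y\rangle v$. For every $m$ and all small $y$, (1) gives
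$$|\varphi(y)-\varphi(Ay)|\le\|\zeta\|\,\|y\|\sup_{n>m}|\langle\xi_n,v\rangle|.$$
So $\varphi-\varphi\circ A$ has Fréchet differential $0$ at $0$, and the sum rule gives $\zeta\in\partial(\varphi\circ A)(0)$. But $Av=0$, so $\zeta\notin A^*X^*$.

c) Let the $\xi_n$ be the coordinate functionals, and choose a coordinate $\zeta_j\ne0$ of $\zeta$. For real $a$ put
$$f(y)=ay_j+\sup_{n>j}(|y_n|-1/n)^+.$$
This function is Lipschitz with constant $K=\sqrt{1+a^2}$, and $\varphi-f=-a\xi_j$ near $0$. The sum rule gives $\zeta+a\xi_j\in\partial f(0)$. If $2a\zeta_j>1$, then $\|\zeta+a\xi_j\|\ge|\zeta_j+a|>K$. □

## 7 Final Remarks

For each $\theta>0$, Theorem 2 and Section 6 carry out the programme of [4] in an arbitrary Banach space. The proof of Theorem 2 does not use completeness, so that theorem holds in normed spaces as well. The set $\partial^\theta f(x)$ depends on the norm. By Proposition 12, for functions with $\ell(f,x)<\infty$, an equivalent renorming is controlled by changing $\theta$ by a constant factor.

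If $f$ is Lipschitz with constant $K$ near $x$, then (5) gives
$$\partial^wf(x)\subset\partial^\theta f(x)\subset\partial^wf(x)+\theta KB_*,\qquad\bigcap_{\theta>0}\partial^\theta f(x)=\partial^wf(x).$$
Thus any point excluded as an extremum of such a function by the test $0\notin\partial^wf(x)$ is also excluded by $\partial^\theta$ for small $\theta$. Applied to Example 1, the same formula shows that in infinite dimensions there is no smallest subdifferential with the singleton property of Theorem 4.

Theorem 4 c) leaves a question: for which norms is that property compatible with both the sum rule and the exact bound $\partial f(x)\subset KB_*$?

## References

[1] J. M. Borwein, M. Fabian: On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability. *Canad. J. Math.* 45 (1993), 1121–1134.

[2] E. Burroni, J. Penon: *Elements for a metric tangential calculus.* arXiv:0912.1012, 2009.

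[3] F. H. Clarke: *Optimization and nonsmooth analysis.* SIAM, Philadelphia, 1990.

[4] I. Ginchev: *Weakened subdifferentials and Fréchet differentiability of real functions.* Working paper 2008/3, Facoltà di Economia, Università dell'Insubria, Varese, 2008.

[5] W. B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman: Almost Fréchet differentiability of Lipschitz mappings between infinite-dimensional Banach spaces. *Proc. London Math. Soc.* (3) 84 (2002), 711–746.

[6] B. Josefson: Weak sequential convergence in the dual of a Banach space does not imply norm convergence. *Ark. Mat.* 13 (1975), 79–89.

[7] G. Lebourg: Valeur moyenne pour gradient généralisé. *C. R. Acad. Sci. Paris Sér. A* 281 (1975), 795–797.

[8] J. Lindenstrauss, D. Preiss: On Fréchet differentiability of Lipschitz maps between Banach spaces. *Ann. of Math.* (2) 157 (2003), 257–288.

[9] E. J. McShane: Extension of range of functions. *Bull. Amer. Math. Soc.* 40 (1934), 837–842.

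[10] P. Michel, J.-P. Penot: Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes. *C. R. Acad. Sci. Paris Sér. I* 298 (1984), 269–272.

[11] P. Michel, J.-P. Penot: A generalized derivative for calm and stable functions. *Differential Integral Equations* 5 (1992), 433–454.

[12] A. Nissenzweig: w\* sequential convergence. *Israel J. Math.* 22 (1975), 266–272.

[13] L. Zajíček: Fréchet differentiability via partial Fréchet differentiability. *Comment. Math. Univ. Carolin.* 64 (2023), 185–207.
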